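# A Discrete Ehrhard Inequality and Tail Monotonicity for Conditional Distribution Estimation under Surrogate Stratification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether more surrogate information improves, in finite samples, the estimated conditional distribution function of a scalar response given a functional covariate. The surrogates are used to stratify the kernel-weighted sample, and $n$ responses are validated by independent draws. We prove that refining the strata cannot increase the probability that the uniform distance to the complete-data estimator exceeds $\varepsilon$, provided $\varepsilon\ge 1.08n^{-1/2}+3/n$. This holds for every data set, with no assumption linking surrogate and response. It follows from an extension of the Hoeffding–Gleser comparison theorem from one count to the whole empirical distribution function, valid for general boundaries above an explicit threshold. The main tool is an asymptotically sharp discrete form of Ehrhard's inequality for M-convex events, expressed through the probability that the event survives any change of three observations. Under a Hölder condition and with the uniform kernel, we deduce finite-sample bands for the conditional distribution and its quantiles.

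**Keywords:** Functional data; Conditional distribution function; Surrogate data; Validation design; Ehrhard inequality; Lorentzian polynomials; Conditional quantile

**MSC 2020 No.:** 62G30, 60E15, 62G15, 62D05

## 1. Introduction

The conditional distribution function determines conditional quantiles and prediction intervals. Its kernel estimation with a functional covariate was studied by Ferraty et al. (2006). When responses are expensive, one records a cheap surrogate for every unit and the true response for a small validation sample. Wang (2006) and Ibrahim et al. (2020) treated regression in this setting, and Metmous et al. (2021) treated the conditional distribution function and its quantiles.

One would like to know that the surrogate improves the estimator, and that more surrogate information improves it further. The uniform rate of Metmous et al. (2021) cannot show this, since it contains the validation-only rate and does not involve the quality of the surrogate. In their Table 1, the error even increases with the correlation between surrogate and response. Xia and Wainwright (2024) also give examples in which imputation from auxiliary variables does harm.

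A surrogate can instead be used to stratify the validation sample (Neyman, 1938). This cannot increase the variance at a fixed argument, and Goldstein et al. (2011) obtained stochastic comparisons of nested stratifications for certain scalar estimators. Uniform accuracy, however, concerns the tail of a supremum. The validated responses are independent but differently distributed, so the question is how this tail reacts when their laws become more unequal.

For a single count, Hoeffding (1956) showed that equal success probabilities give the heaviest tails away from the mean, and Gleser (1975) proved monotonicity under majorization. For the empirical distribution function, Bretagnolle (1981) proved a comparison in expectation. The tail bound derived from it loses a factor $e$; see Shorack and Wellner (1986, Chapter 25) and Périer et al. (2026). For the Simes boundary at level $\alpha$, Barber and Samworth (2025) obtained the bound $\alpha+2\alpha^2$ and showed that some inflation occurs. The exact bands for ranked set samples of Stokes and Sager (1988) and Dümbgen and Zamanzade (2020) assume perfect ranking. The inequalities of Anderson (1955) and Ehrhard (1983) give comparisons without loss, but only in the Gaussian limit.

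We prove a finite-sample comparison without loss. Above an explicit threshold, the probability of leaving a band is monotone in the heterogeneity of the laws. Thus each refinement by a surrogate is safe, and Kolmogorov's exact critical values remain valid in this range. The proof rests on a discrete Ehrhard inequality which, to our knowledge, is new. We use the Lorentzian polynomials of Brändén and Huh (2020), developed independently by Anari et al. (2024). The use of the symmetry of a trilinear form in our induction comes from the Bochner method of Shenfeld and van Handel (2019).

Our results concern surrogates used to choose the validation sample. They do not rank imputation estimators built from an already chosen sample, and they do not rank two arbitrary surrogates by correlation.

Section 2 defines the estimators, and Section 3 lists the assumptions. Section 4 contains the results and proofs. Section 5 gives numerical values and examines sharpness.

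## 2. Model and Estimators

### 2.1. The estimator with complete data

Consider data $(X_j,Y_j,\widetilde Y_j)$, $j=1,\dots,N$, where $X_j$ lies in a semi-metric space $(\mathcal F,d)$, $Y_j$ is real and $\widetilde Y_j$ is a surrogate. For a kernel $K\ge0$ and a bandwidth $h$, put

$$\widehat F_C^x(y)=\sum_{j=1}^N\omega_j\mathbf 1\{Y_j\le y\},\qquad \omega_j=\frac{K(d(x,X_j)/h)}{\sum_{l=1}^N K(d(x,X_l)/h)}. \tag{1}$$

This estimator of $F^x(y)=\mathbb P(Y\le y\mid X=x)$ needs all the responses and serves as the benchmark. We do not smooth in $y$.

### 2.2. The estimator with surrogate data

A *validation plan* at $x$ is a tuple $\pi=(\pi_1,\dots,\pi_n)$ of probability vectors on $\{1,\dots,N\}$, computed from the covariates and surrogates, such that $n^{-1}\sum_i\pi_i=\omega$. We draw $J_i\sim\pi_i$ independently, observe $Y_{J_i}$, and set

$$\widehat F_\pi^x(y)=\frac1n\sum_{i=1}^n\mathbf 1\{Y_{J_i}\le y\}. \tag{2}$$

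A unit may be drawn more than once. Formula (2) is (1) with each indicator of positive weight imputed by $\sum_i\pi_i(j)\mathbf 1\{Y_{J_i}\le y\}/(n\omega_j)$.

The *blind plan* $\pi_i=\omega$ ignores the surrogates. The *sorted plan* orders the units by a scalar surrogate, cuts their total weight into $n$ consecutive slices of mass $1/n$, and draws once from each slice, as in stratified resampling (Kitagawa, 1996).

We compare plans by chain majorization (Marshall et al., 2011), closed under limits.

**Definition 2.1.**

Let $p=(p_1,\dots,p_n)$ be probability measures on one space, with average $\bar p$. An *elementary mixing* replaces a pair $(p_i,p_j)$ by

$$\big((1-\tau)p_i+\tau p_j,\ \tau p_i+(1-\tau)p_j\big),\qquad 0\le\tau\le1.$$

We call $p$ *finer* than $q$, and write $p\succeq q$, if $q_i=\sum_jT_{ij}p_j$, where $T$ is a limit of products of elementary mixing matrices.

By the Lie–Trotter formula, $T=\exp(s\Lambda)$ is allowed for every symmetric Markov generator $\Lambda$ and every $s\ge0$. Letting $s\to\infty$ allows averaging within the blocks of any partition of $\{1,\dots,n\}$. This gives three examples.

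- Every plan is finer than the blind plan, however poor its surrogate.
- Suppose that each stratum of weight $m/n$ receives $m$ independent draws from its normalized weights. Splitting strata into substrata whose weights are multiples of $1/n$ gives a finer plan. The split may use a more precise reading of the surrogate or an additional surrogate.
- The tuple $(\rho p_i+(1-\rho)\bar p)_{i\le n}$ becomes finer as $\rho\in[0,1]$ increases. It describes a classification that works with probability $\rho$ and is pure noise otherwise.

## 3. Assumptions

Let $S_{\mathcal F}\subset\mathcal F$, and let $\mathbb P^*$ denote probability over the validation draws, given all the data.

**(A1)** The closed balls of radius $h$ centered at $x_1,\dots,x_M$ cover $S_{\mathcal F}$, and the denominator in (1) is positive at each center.

**(A2)** A plan of size $n\ge2$ is used at each center, and all $Mn$ draws are independent under $\mathbb P^*$.

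**(A3)** The pairs $(X_j,Y_j)$ are independent and identically distributed, the centers and $h$ are nonrandom, $K=\mathbf 1_{[0,1]}$, and for some $C,A_1>0$,

$$\sup_y|F^x(y)-F^{x'}(y)|\le C\,d(x,x')^{A_1}\quad\text{for all }x,x'\in\mathcal F.$$

**Remark 3.1.**

Assumptions (A1) and (A2) describe the procedure and place no condition on the responses or surrogates. Assumption (A3) is used only in Section 4.2, to pass from $\widehat F_C^x$ to $F^x$.

## 4. Results

### 4.1. Monotonicity of the uniform error

For a family $\pi$ of plans, one at each center, write

$$\Delta(\pi)=\max_{k\le M}\ \sup_{y\in\mathbb R}\big|\widehat F_\pi^{x_k}(y)-\widehat F_C^{x_k}(y)\big|.$$

Let $\mathcal K_n(\varepsilon)$ be the probability that the two-sided Kolmogorov statistic of $n$ independent uniform variables exceeds $\varepsilon$. Massart (1990) proved that $\mathcal K_n(\varepsilon)\le2e^{-2n\varepsilon^2}$.

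**Theorem 4.1.**

Assume (A1) and (A2), and let $\pi$ be finer than $\pi'$ at each center. For every data set and every $\varepsilon\ge1.08n^{-1/2}+3/n$,

$$\mathbb P^*\big(\Delta(\pi)>\varepsilon\big)\le\mathbb P^*\big(\Delta(\pi')>\varepsilon\big)\le1-\big(1-\mathcal K_n(\varepsilon)\big)^M .$$

This is a consequence of a general comparison. Under $\mathbb P_p$, let $Z_1,\dots,Z_n$ be independent real variables with laws $p_1,\dots,p_n$, and let $\nu(y)=\sum_i\mathbf 1\{Z_i\le y\}$. For bounded functions $a,b$ on $\mathbb R$, define

$$D^+=\sup_y\{\nu(y)-b(y)\},\qquad D^-=\sup_y\{a(y)-\nu(y)\},\qquad D=\max(D^+,D^-).$$

The mean of the upper $\eta$-fraction of a variable $W$ under $\mathbb P_q$ is

$$\mathrm{ES}^q_\eta(W)=\inf_c\big\{c+\eta^{-1}\mathbb E_q(W-c)_+\big\}.$$

**Theorem 4.2.**

Let $p\succeq q$.

(a) If $t\ge3+\mathrm{ES}^q_{1/2}(D^+)$, then $\mathbb P_p(D^+>t)\le\mathbb P_q(D^+>t)$.

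(b) If $t\ge3+\max\{\mathrm{ES}^q_{1/4}(D^+),\mathrm{ES}^q_{1/4}(D^-)\}$, then $\mathbb P_p(D>t)\le\mathbb P_q(D>t)$.

(c) Let $a=b=n\bar F$, where $\bar F$ is the distribution function of $\bar p$. Then

$$\begin{aligned}
\mathbb P_p(D^+>t)&\le\mathbb P_q(D^+>t)\le e^{-2t^2/n}&&\text{for } t\ge0.89\sqrt n+3,\\
\mathbb P_p(D>t)&\le\mathbb P_q(D>t)\le\mathcal K_n(t/n)&&\text{for } t\ge1.08\sqrt n+3.
\end{aligned}$$

We now state the inequality behind these results. Let $\Omega$ be a finite set and $n\ge2$. A set $\mathcal J\subset\mathbb N^\Omega$ of vectors with sum $n$ is *M-convex* if, whenever $\mu,\mu'\in\mathcal J$ and $\mu_i>\mu_i'$, there is $j$ with $\mu_j<\mu_j'$ and $\mu-\mathbf e_i+\mathbf e_j\in\mathcal J$. Here $\mathbf e_i$ denotes a coordinate vector.

An *M-convex event* $\mathcal E\subset\Omega^n$ consists of all samples whose vector of counts lies in such a set. Its *core* $\mathcal E^\circ$ consists of the samples that stay in $\mathcal E$ after any change of at most three coordinates. For independent $Z_1,\dots,Z_n$ in $\Omega$, define the symmetric matrix

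$$B_{yy'}=\mathbb P\big((y,y',Z_3,\dots,Z_n)\in\mathcal E\big). \tag{3}$$

We write $B(u,u')=u^{\top}Bu'$, and $m(u)$ for the sum of the entries of $u$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

**Theorem 4.3.**

Let $\mathcal E$ be an M-convex event, let $Z_1,\dots,Z_n$ be independent with arbitrary laws, and suppose that $\mathbb P((Z_1,\dots,Z_n)\in\mathcal E^\circ)\ge\Phi(z)$ for a real $z$. For every vector $\delta$ with $m(\delta)=0$ and every probability vector $r$,

$$B(\delta,\delta)\le-\frac{z}{\varphi(z)}\,B(\delta,r)^2. \tag{4}$$

In particular, $B(\delta,\delta)\le0$ when the core has probability at least $1/2$.

To see the analogy, let $f(s)$ be the Gaussian measure of a convex set translated by $s$ in a fixed direction. Ehrhard's inequality makes $\Phi^{-1}(f)$ concave, which reads $f''\le-\{z/\varphi(z)\}(f')^2$ with $z=\Phi^{-1}(f)$. In (4), the derivatives become the effects of perturbing the laws of one and of two observations.

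The proofs use Lemmas 4.1–4.5 below and the following identity for a symmetric bilinear form:

$$B\big((1-\tau)p_1+\tau p_2,\ \tau p_1+(1-\tau)p_2\big)=B(p_1,p_2)+\tau(1-\tau)B(p_1-p_2,\,p_1-p_2). \tag{5}$$

**Proof of Theorem 4.1:**

Fix a center $x_k$. Under $\mathbb P^*$, the validated responses are independent, and their average distribution function is $\widehat F_C^{x_k}$. The map $j\mapsto Y_j$ preserves the relation $\succeq$. By Theorem 4.2(c) with $t=n\varepsilon$, the probability of an error at most $\varepsilon$ at $x_k$ is at least as large under $\pi$ as under $\pi'$, where it is at least $1-\mathcal K_n(\varepsilon)$. Multiply these inequalities over $k$, using (A2). ■

**Proof of Theorem 4.2:**

We begin with (b). By right continuity in $t$, we may assume that the hypothesis is strict. There are then constants $c_+,c_-$ such that

$$c_\pm+4\,\mathbb E_q(D^\pm-c_\pm)_+<t-3. \tag{6}$$

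Expectations under $q=Tp$ are polynomials in the entries of $T$. Hence (6) persists near $T$, and the conclusion passes to limits in $T$. We may therefore assume that $q$ is reached from $p$ by a finite chain of elementary mixings.

By Lemma 4.2, (6) holds for every tuple in this chain. Markov's inequality gives $\mathbb P(D^\pm>t-3)<1/4$, so $\mathbb P(D\le t-3)>1/2$ throughout the chain.

By Lemma 4.1, $\mathcal E=\{D\le t\}$ is an M-convex event on a finite partition of $\mathbb R$. Changing one observation changes $D$ by at most one, so $\mathcal E^\circ$ contains $\{D\le t-3\}$. At each step, relabel the pair being mixed as $(1,2)$. Theorem 4.3 with $z=0$ and identity (5) show that this step cannot increase $\mathbb P(\mathcal E)$. This proves (b). The same argument for $\{D^+\le t\}$, with $2$ in place of $4$ in (6), proves (a).

For (c), put $q^0=(\bar p,\dots,\bar p)$. Since $q\succeq q^0$, Lemma 4.2 gives $\mathrm{ES}^q_\eta(D^\pm)\le\mathrm{ES}^{q^0}_\eta(D^\pm)$. The one-sided inequality of Massart (1990) states that

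$$\mathbb P_{q^0}(D^\pm>\lambda\sqrt n)\le e^{-2\lambda^2}\quad\text{for }\lambda\ge\sqrt{(\log2)/2}.$$

Taking $c=\lambda_\eta\sqrt n$ with $\lambda_\eta=\sqrt{\log(1/\eta)/2}$ and integrating this bound, we obtain

$$n^{-1/2}\,\mathrm{ES}^{q^0}_\eta(D^\pm)\le\lambda_\eta+\eta^{-1}\sqrt{\pi/2}\,\{1-\Phi(2\lambda_\eta)\}.$$

The right side is $0.888\ldots$ for $\eta=1/2$ and $1.072\ldots$ for $\eta=1/4$. Thus (a) and (b) apply to both $p\succeq q$ and $q\succeq q^0$ in the stated ranges. The final bounds follow from Massart's inequality and from the quantile transformation, which gives $\mathbb P_{q^0}(D>t)\le\mathcal K_n(t/n)$. ■

**Proof of Theorem 4.3:**

Let $G$ be the set defined before Lemma 4.5. If $(y_1,\dots,y_n)\in\mathcal E^\circ$, then $(y_3,\dots,y_n)\in G$. Hence $\mathbb P(G)\ge\Phi(z)$. Also, every entry of $B$ is at least $\mathbb P(G)$.

Fix $z'<z$, and put $v=\Phi(z')$ and $\theta=\Theta(v)$, with $\Theta$ and $\Psi$ as in (8). Lemma 4.5 with $\lambda=v/\mathbb P(G)$ gives $w$ such that $Bw=\mathbf 1$ and $m(w)\ge\theta$. Note that $1-v\theta=\varphi(z')/\Psi(z')>0$. Inequality (7) with $u=\delta$ and $s=B(\delta,r)/(1-v\theta)$ yields

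$$B(\delta,\delta)\le-\frac{\theta}{1-v\theta}B(\delta,r)^2=-\frac{z'}{\varphi(z')}B(\delta,r)^2.$$

Let $z'\uparrow z$. ■

#### Auxiliary results

**Lemma 4.1.**

Each of $\{D\le t\}$ and $\{D^+\le t\}$ is an M-convex event on a finite partition of $\mathbb R$ into intervals.

**Proof:**

We may assume that the event is nonempty. After rounding, its constraints have the form $\nu(y)\le k$ or $\nu(y)\ge k$, and only $0\le k\le n$ matters. For fixed $k$, the upper constraints say that at most $k$ observations lie in the union of the corresponding half-lines $(-\infty,y]$. The lower constraints say that at least $k$ observations lie in the intersection of their half-lines.

These finitely many sets divide $\mathbb R$ into ordered intervals. The event is therefore defined by upper and lower bounds on the partial sums of the interval counts.

Let $\mu,\mu'$ satisfy these bounds, with $\mu_i>\mu_i'$. Put $S_k=\sum_{l\le k}(\mu_l-\mu_l')$. This sequence starts and ends at zero, and $S_i>S_{i-1}$.

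- If $S_i>0$, take the first $j>i$ with $S_j\le0$. Then $\mu_j<\mu_j'$. Moving one count from $i$ to $j$ lowers by one only those partial sums for which $i\le k<j$, and there $S_k\ge1$.
- Otherwise $S_{i-1}<0$. Take the last $j<i$ with $S_{j-1}\ge0$. Then $\mu_j<\mu_j'$. The move raises by one only those partial sums for which $j\le k<i$, and there $S_k\le-1$.

In both cases the new partial sums lie between those of $\mu$ and $\mu'$, so they satisfy the bounds. ■

The next lemma is a version of Bretagnolle's (1981) comparison. We prove it in the form needed here.

**Lemma 4.2.**

If $p\succeq q$, then $\mathbb E_p(D^\pm-c)_+\le\mathbb E_q(D^\pm-c)_+$ for every real $c$.

**Proof:**

It suffices to treat one elementary mixing of $p_1,p_2$. Fix $Z_3,\dots,Z_n$, with counting function $\nu_0$, and put

$$R(y)=\sup_{y''\ge y}\{\nu_0(y'')-b(y'')\},\qquad R_0=\max(c,\sup R),\qquad \xi=R-R_0\le0.$$

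The function $\xi$ is nonincreasing. When $(Z_1,Z_2)=(y,y')$, we have $\max(D^+,c)=R_0+H(y,y')$, where

$$H(y,y')=\max\big\{0,\ 1+\max(\xi(y),\xi(y')),\ 2+\min(\xi(y),\xi(y'))\big\}\in[0,2].$$

For $0\le s<1$, let $\alpha_s=\mathbf 1\{\xi>s-1\}$ and $\beta_s=\mathbf 1\{s-2<\xi\le s-1\}$. Then

$$\begin{aligned}
\mathbf 1\{H>s\}&=\alpha_s(y)+\alpha_s(y')-\alpha_s(y)\alpha_s(y')+\beta_s(y)\beta_s(y'),\\
\mathbf 1\{H>1+s\}&=\alpha_s(y)\alpha_s(y').
\end{aligned}$$

Adding and integrating over $s$ gives

$$H(y,y')=\int_0^1\{\alpha_s(y)+\alpha_s(y')+\beta_s(y)\beta_s(y')\}\,ds.$$

Since $\delta=p_1-p_2$ has total mass zero,

$$\iint H\,d\delta\,d\delta=\int_0^1\Big(\int\beta_s\,d\delta\Big)^2ds\ge0.$$

Identity (5) proves the claim for $D^+$.

For $D^-$, use the nondecreasing function $R(y)=\sup_{y''<y}\{a(y'')-\nu_0(y'')-2\}$. The same formula for $H$ holds, and the rest is unchanged. ■

**Lemma 4.3.**

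Let $B$ be the matrix (3) of an M-convex event, and let $r$ be a probability vector with $B(r,r)\ge v>0$. Then $B(u,u)\le B(u,r)^2/v$ for every vector $u$. If, in addition, $Bw=\mathbf 1$ and $m(w)\ge\theta$, then for every real $s$,

$$B(u,u)\le2s\,m(u)-s^2\theta+\frac{\{B(u,r)-s\}^2}{v}. \tag{7}$$

**Proof:**

We use three facts from Brändén and Huh (2020).

- For an M-convex set $\mathcal J$, the polynomial $f(\zeta)=\sum_{\mu\in\mathcal J}\zeta^\mu/\mu!$ is Lorentzian (their Theorem 3.10).
- Derivatives in nonnegative directions preserve this property (their Corollary 2.11).
- The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.

If $p_i$ is the law of $Z_i$, then $B$ is the Hessian of $\partial_{p_3}\cdots\partial_{p_n}f$. It therefore has at most one positive eigenvalue.

Since $B(r,r)>0$, the form is nonpositive on the $B$-orthogonal complement of $r$. Hence $B(u,u)\le B(u,r)^2/B(r,r)$, which gives the first claim. Apply that claim to $u-sw$, and use $B(u,w)=m(u)$, $B(w,r)=1$ and $B(w,w)=m(w)\ge\theta$. This gives (7). ■

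For $\ell=\Phi(z)\in(0,1)$, define

$$\Psi(z)=z\Phi(z)+\varphi(z),\qquad \Theta(\ell)=\frac{z}{\Psi(z)}. \tag{8}$$

We have $\Psi'=\Phi$ and $\Psi(z)>\max(z,0)$. In particular, $\Theta<1$.

**Lemma 4.4.**

Fix $v\in(0,1)$. Put $g(0)=0$ and $g(\ell)=\{1/v-\Theta(\ell)\}^{-1}$ for $0<\ell\le v$. Then $g$ is positive on $(0,v]$ and convex on $[0,v]$.

**Proof:**

We have $g(\ell)=v\Psi(z)/\{\Psi(z)-vz\}$. For $\ell\le v$, the denominator has derivative $\Phi(z)-v\le0$ in $z$, and it equals $\varphi(\Phi^{-1}(v))>0$ at $\ell=v$. It is thus positive and nonincreasing. Using $d\ell/dz=\varphi(z)=\Psi(z)-z\Phi(z)$, we find

$$g'(\ell)=\frac{v^2}{\{\Psi(z)-vz\}^2},$$

which is nondecreasing. Finally, $g(\ell)\to0$ as $\ell\downarrow0$. ■

The last lemma is the main step. Fix an M-convex event $\mathcal E$. Let $G\subset\Omega^{n-2}$ consist of the tuples which, after any change of at most one coordinate and the addition of any two points, give a sample in $\mathcal E$. We write $\mathbb P(G)$ for $\mathbb P((Z_3,\dots,Z_n)\in G)$.

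**Lemma 4.5.**

Let $0<\lambda<1$ and $L=\lambda\,\mathbb P(G)$. If $L>0$, there is a vector $w$ such that $Bw=\mathbf 1$ and $m(w)\ge\Theta(L)$.

**Proof:**

We argue by induction on the number of laws among $p_3,\dots,p_n$ that are not point masses.

If there are none, $L>0$ forces every entry of $B$ to equal one. Any probability vector $w$ then works, because $\Theta(L)<1$.

Otherwise choose such a law and call it $r$. For $y$ in its support, let $B^y$ and $L_y$ be the quantities obtained by replacing this law with the point mass at $y$. By linearity and by the symmetry of $\mathcal E$,

$$B=\sum_yr_yB^y,\qquad L=\sum_yr_yL_y,\qquad B^y(u,r)=(Bu)_y. \tag{9}$$

Put $v=\max_yL_y$, so that $L\le v<1$. The definition of $G$ permits a change of the chosen coordinate. Hence every entry of $B^y$ is at least $L_{y'}$, for all $y,y'$ in the support. In particular, $B^y(r,r)\ge v$.

The first part of Lemma 4.3 thus applies to every $B^y$. By induction, (7) applies to $B^y$ with $\theta=\Theta(L_y)$ whenever $L_y>0$.

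(1) *Existence of $w$.* Let $Bu=0$. By (9) and Lemma 4.3, $B^y(u,u)\le0$ for all $y$ in the support. These numbers average to zero, so all of them vanish. For a $y$ with $L_y>0$, inequality (7) becomes

$$0\le2s\,m(u)+s^2\{1/v-\Theta(L_y)\}\quad\text{for all real }s.$$

Therefore $m(u)=0$. So $\mathbf 1$ is orthogonal to the kernel of the symmetric matrix $B$, and $Bw=\mathbf 1$ has a solution. Put $c=m(w)=B(w,w)$.

(2) *Lower bound for $c$.* By (9), $B^y(w,r)=1$. Take $g$ from Lemma 4.4 and set $s_y=g(L_y)/g(L)$. If $L_y>0$, apply (7) with $u=w$ and $s=s_y$, and substitute $\Theta(L_y)=1/v-1/g(L_y)$. This gives

$$B^y(w,w)\le2s_yc+\frac{s_y}{g(L)}+\frac{1-2s_y}{v}. \tag{10}$$

If $L_y=0$, then $s_y=0$ and (10) reads $B^y(w,w)\le1/v$, which is the first part of Lemma 4.3.

Average (10) with the weights $r_y$, and write $\bar s=\sum_yr_ys_y$. After rearranging,

$$(2\bar s-1)\Big(\frac1v-c\Big)\le\frac{\bar s}{g(L)}.$$

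Lemma 4.4 and Jensen's inequality give $\bar s\ge1$. Consequently,

$$\frac1v-c\le\frac{\bar s}{2\bar s-1}\cdot\frac1{g(L)}\le\frac1{g(L)}=\frac1v-\Theta(L).$$

Thus $c\ge\Theta(L)$, which completes the induction. ■

### 4.2. Bands for the conditional distribution and its quantiles

Let $Q^x(\gamma)=\inf\{y:F^x(y)\ge\gamma\}$, and define $\widehat Q_\pi^x$ in the same way from $\widehat F_\pi^x$. These functions equal $-\infty$ for $\gamma\le0$ and $+\infty$ for $\gamma>1$.

Let $N_k$ be the number of covariates within distance $h$ of $x_k$. Let $\kappa_l(\alpha)$ be the smallest $\varepsilon\ge1.08l^{-1/2}+3/l$ such that $\mathcal K_l(\varepsilon)\le\alpha$.

**Corollary 4.1.**

Assume (A1)–(A3), let $0<\alpha<1$, and put

$$\varepsilon_k=\kappa_n\Big(\frac{\alpha}{2M}\Big)+\kappa_{N_k}\Big(\frac{\alpha}{2M}\Big)+2Ch^{A_1}.$$

For any surrogates and any plans, the following holds with probability at least $1-\alpha$, given the covariates. For all $k$, all $x$ with $d(x,x_k)\le h$ and all $\gamma\in(0,1)$,

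$$\sup_y\big|\widehat F_\pi^{x_k}(y)-F^x(y)\big|\le\varepsilon_k,\qquad \widehat Q_\pi^{x_k}(\gamma-\varepsilon_k)\le Q^x(\gamma)\le\widehat Q_\pi^{x_k}(\gamma+\varepsilon_k).$$

**Proof:**

By Theorem 4.1, $\Delta(\pi)>\kappa_n(\alpha/(2M))$ has probability at most $\alpha/2$.

Given the covariates, $\widehat F_C^{x_k}$ is the empirical distribution function of $N_k$ independent variables. Let $\bar F_k$ be their average distribution function. By Theorem 4.2(c) and a union bound,

$$\sup_y|\widehat F_C^{x_k}(y)-\bar F_k(y)|\le\kappa_{N_k}\Big(\frac{\alpha}{2M}\Big)\quad\text{for all }k,$$

except with probability at most $\alpha/2$.

By (A3), both $\bar F_k$ and $F^x$ are within $Ch^{A_1}$ of $F^{x_k}$. The triangle inequality proves the first claim, and taking generalized inverses proves the second. ■

## 5. Numerical Illustration and Sharpness

At level $\alpha$, Massart's radius is $\sqrt{\log(2/\alpha)/(2n)}$ for a two-sided band and $\sqrt{\log(1/\alpha)/(2n)}$ for a one-sided band. Table 1 gives the sample sizes from which these radii lie in the ranges of Theorem 4.2(c). The entries are computed from the stated thresholds.

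**Table 1.** Sample sizes that guarantee monotonicity and the nominal level

| Level $\alpha$ | Two-sided | One-sided | Level guaranteed with Bretagnolle's factor $e$ |
|---|---|---|---|
| 0.05 | $n\ge117$ | $n\ge81$ | 0.136 |
| 0.01 | $n\ge31$ | $n\ge23$ | 0.0272 |
| 0.001 | $n\ge12$ | $n\ge10$ | 0.00272 |

The actual gain from refinement can be large. If the surrogate ranks the responses correctly, the sorted plan has $\Delta(\pi)\le1/n$, since at most one slice has responses on both sides of any given $y$. The thresholds in Theorem 4.2(a) and (b) are computed under the coarser plan, so they adapt when that plan is already accurate.

Three examples show the limits of the results.

**The coefficient in (4) is asymptotically sharp for every $z$.** Take $n$ fair coins and the event that at most $k$ of them equal one, where $(2k-n)/\sqrt n\to z$. The probability of its core tends to $\Phi(z)$. Let $b_j=\mathbb P(\mathrm{Bin}(n-2,1/2)=j)$, $\delta=\mathbf e_1-\mathbf e_0$ and $r=\mathbf e_0$. Then

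$$B(\delta,r)=-b_k,\qquad B(\delta,\delta)=b_k-b_{k-1}=b_k\,\frac{n-1-2k}{n-1-k}.$$

Since $b_k\sim2\varphi(z)/\sqrt n$, the ratio $B(\delta,\delta)/B(\delta,r)^2$ tends to $-z/\varphi(z)$. The limit is positive for $z<0$, so the threshold $1/2$ in Theorem 4.3 cannot be lowered.

**The core cannot be replaced by the event itself.** Take two Bernoulli variables with success probabilities $\eta$ and $0$. The event that both vanish has probability $1-\eta$. Mixing their laws equally raises it to $(1-\eta/2)^2$. Thus a probability close to one does not by itself imply monotonicity.

**The one-sided comparison needs a threshold of order $\sqrt n$.** Let half of the observations be uniform on $[0,1/2]$ and half uniform on $[1/2,1]$. Take $b=n\bar F$ and put $s=e^{-2\lambda^2}$. By Smirnov's limit theorem applied to each half,

$$\mathbb P(D^+>\lambda\sqrt n)\to2s^2-s^4.$$

For the fully mixed laws the limit is $s$. The first limit is larger when $(\sqrt5-1)/2<s<1$. Hence the constant $0.89$ in Theorem 4.2(c) cannot be reduced below $0.49$.

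## 6. Conclusion

When surrogates stratify independent validation draws, refining the strata never makes a large uniform error more likely. The error is measured from the complete-data estimator, and the statement holds for every data set once the error level is at least $1.08n^{-1/2}+3/n$. The underlying discrete Ehrhard inequality holds for every M-convex event and arbitrary independent observations.

We have not determined the smallest thresholds in Theorem 4.2, or whether a core defined by two changes would suffice. The comparison also remains to be studied for general doubly stochastic mixing and for validated responses that receive unequal weights.
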